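# Limits of Online Convergence Assessment for Particle Filters: Failures That Stay Hidden for a Stretched-Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elvira, Míguez and Djurić proposed to assess a particle filter online by comparing each observation with the filter's predictive distribution. They proved that a converged filter passes the resulting model-independent test. We ask how far this implication can be reversed for the bootstrap filter with multinomial resampling.

For every large, fixed number $M$ of particles we construct correctly specified, time-varying models with smooth scalar observation densities and a state that is redrawn every $L=O(M^2)$ steps. The predictive mean of the filter has an error of order one at 99% of the time steps. Nevertheless, every model-independent test based on the observations and predictive densities of one run is powerless, in one of these models, for $\exp(c\sqrt M)$ steps. For this class the worst-case detection time lies between $\exp(cL^{1/4})$ and $\exp(CL)$, and ranks among two fictitious observations give the upper bound.

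A second example covers adaptive numbers of particles in a bounded range, several runs, and diagnostics based on weights. There, lost filters look like filters that converge at the Monte Carlo rate. Finally, in any model with positive observation densities, the expected truncated sum of the squared Hellinger prediction errors is equivalent, up to universal constants, to the same quantity computed between two independent runs.

**Index Terms.** Particle filtering, convergence assessment, predictive distribution, rank statistics, lower bounds, adaptive complexity.

## I. Introduction

### A. Background

The error of a particle filter [3], [4] cannot be observed, because the exact filter is unavailable. Elvira, Míguez and Djurić [1] addressed this difficulty by ranking each actual observation among $K$ fictitious ones drawn from the particle approximation of its predictive density. If the approximation is exact, the ranks are independent and uniform, whatever the model. Under regularity assumptions, [1] proves that the law of each rank becomes uniform as the number of particles grows. It then uses a uniformity test to adapt that number.

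A user of this scheme needs the opposite implication: a filter that keeps passing the test should be accurate. The closest result is the converse in [2], which fixes the past data and an approximate predictive density. If the rank is uniform for every $K$, that density is exact. Uniformity for one $K$ yields $K$ moment identities. An online test, however, sees only one observation for each predictive density, so this converse does not tell us how long a failure can go unnoticed.

Much is known about the size of the error over long horizons [4]–[7], which is a different question from its detectability. Among other diagnostics, the variance estimators of [8] use the genealogy of the particles. For importance sampling, the usual variance diagnostic can declare convergence prematurely [9].

The forecasting literature contains related negative results. Wrong forecasts can have flat rank histograms [10], [11]. A strategic forecaster who knows nothing about the data can pass any sequential test that accepts the truth [12]–[14]. Those forecasters are designed freely, whereas a bootstrap filter is a fixed algorithm that simulates the true model and estimates its likelihood without bias. The difference matters: Theorem 3 below shows that an inexact bootstrap filter cannot have exactly uniform ranks at all times when $K=2$. We know of no earlier lower bound for general tests of such a filter.

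### B. Contributions

We work mainly with a class of smooth models whose state is redrawn every $L$ steps.

1. For fixed large $M$ and $L$ of order $M^2$, a grossly wrong filter can be indistinguishable from an exact one for $\exp(c\sqrt M)$ steps (Theorem 1). This holds for all model-independent tests of the predictions of one run. No choice of $K$, window or statistic avoids it.
2. Adapting $M$ in a bounded range, running several filters and inspecting the weights need not distinguish a lost filter from one with mean square error $O(1/M)$ (Theorem 2).
3. With $M$ fixed, ranks with $K=2$ detect gross failure within $\exp(CL)$ steps (Theorem 3 and Corollary 1). Thus the lower bound cannot be raised beyond exponential.
4. In every model with positive observation densities, two independent runs determine the expected truncated cumulative prediction error up to universal constants (Theorem 4).

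The main construction starts with an exponentially rare hidden mode that the filter misses. The observations produced in that mode cancel the evidence left by the filter while it misses a slightly larger amount of probability. Iterating this step makes the missed probability grow geometrically until it is almost one.

### C. Organization of the paper

Section II defines the models and tests. Section III states the lower bounds and Section IV the positive results. Section V concludes. The proofs are in Appendices A–D.

## II. Particle filtering and online assessment

### A. State space models and the standard particle filter

The state $X_t$ is a Markov chain with kernels $\tau_t$. Given the states, the observations $Y_t$ are independent with strictly positive densities $g_t(\cdot,X_t)$. We write $p_t$ for the density of $Y_t$ given $Y_{1:t-1}$.

At each step, the bootstrap particle filter (BPF) propagates $M$ particles through $\tau_t$ to obtain $\bar x_t^{(1)},\dots,\bar x_t^{(M)}$. It weights them by $g_t(Y_t,\bar x_t^{(m)})$ and resamples multinomially. Its predictive density is
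$$p_t^M(y)=\frac1M\sum_{m=1}^M g_t(y,\bar x_t^{(m)}).$$
The data are always generated by the model that the filter uses. Unless stated otherwise, probabilities refer to both the data and the filter.

We use the unbiasedness of the likelihood estimate [4, Ch. 7]: for every fixed sequence $y_{1:t}$ supplied to the filter,
$$E\prod_{s=1}^t p_s^M(y_s)=\prod_{s=1}^t p_s(y_s).\tag{1}$$
Its proof uses only the conditional mean of the empirical measure of the new particles. It therefore remains valid when the number of particles at each step is chosen from the past of the run.

The squared Hellinger distance is $h^2(p,q)=1-\int\sqrt{pq}$, and $a\wedge b=\min(a,b)$.

### B. A class of regenerating models

Fix $\sigma>0$. Throughout, $c$, $C$ and $M_0$ denote positive constants that depend only on $\sigma$. For $u\in[-1,1]$, let $f_u$ be the density of
$$\tfrac{1+u}{2}\,\mathcal N(1,\sigma^2)+\tfrac{1-u}{2}\,\mathcal N(-1,\sigma^2),$$
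whose mean is $u$.

**Definition 1.** The class $\mathcal M_L$ consists of the models, possibly time-varying, such that

- $g_t(y,x)=f_{u_t(x)}(y)$ for some functions $u_t$ with values in $[-1,1]$;
- $\tau_t(\cdot|x)$ does not depend on $x$ when $t=1,L+1,2L+1,\dots$

These models satisfy the boundedness, smoothness and tail assumptions $(\mathfrak L)$, $(\mathfrak D)$ and $(\mathfrak C)$ of [1], uniformly over the class. Time splits into blocks of length $L$. For fixed $M$, the data and particles in different blocks are independent.

We have $p_t=f_{\bar u_t}$ and $p_t^M=f_{\hat u_t}$, where $\bar u_t$ and $\hat u_t$ are the exact and approximate predictive means. For a horizon $T=BL$, we say that the filter is **lost** if, in each of the $B$ blocks,
$$|\hat u_t-\bar u_t|\ge0.99\quad\text{at no fewer than }0.99L\text{ time steps.}$$

### C. Model-independent tests

A model in $\mathcal M_L$ is **trivial** if no $u_t(x)$ depends on $x$. The BPF then predicts exactly, for every $M$.

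**Definition 2.** A *one-run test* decides whether to raise an alarm from $(Y_t,p_t^M)_{t\le T}$ and independent randomness. It may depend on $\sigma$, $M$, $L$ and $T$. It has *level* $\alpha$ if its alarm probability is at most $\alpha$ in every trivial model.

Such a test knows the entire predictive densities, so it can draw any number of fictitious observations. With $M$ held fixed, the uniformity and correlation tests of [1], [2] are examples. The level requirement is weak, since any test that is valid for all exact filters meets it.

## III. Lower bounds for online assessment

### A. One run with a fixed number of particles

**Theorem 1.** *Let $M\ge M_0$, $L\ge2300M^2$ and $T=BL$ with $B\le e^{c\sqrt M}$. For every one-run test of level $\alpha$ there is a model in $\mathcal M_L$ in which the BPF with $M$ particles satisfies*
$$P(\text{lost})\ge1-e^{-c\sqrt M}\qquad\text{and}\qquad P(\text{alarm})\le\alpha+e^{-c\sqrt M}.$$

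The proof is in Appendix A.

**Remark 1.** The filter fails afresh in each block, so the test overlooks as many as $e^{c\sqrt M}$ independent failures. The proof gives one distribution on models that works against all tests.

**Remark 2.** The model must depend on $M$, because the filter converges as $M\to\infty$ for any fixed model and horizon. The observation densities, however, come from the same family $\{f_u\}$ for all $M$.

### B. Adaptive numbers of particles and several runs

A **monitor** runs $R$ filters on the same data, with independent random draws. At time $t$ it records $Y_t$ and, for every run, the list of densities $g_t(\cdot,\bar x_t^{(m)})$. It therefore knows all weights, effective sample sizes and likelihood estimates.

From its record and independent randomness, the monitor chooses the next number of particles of each run in $[M,\overline M]$. It is not given the model, the particle states or the ancestor indices. The adaptive algorithm of [1] is a monitor with $R=1$.

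**Theorem 2.** *Let $M_0\le M\le\overline M$, $0<\varepsilon<1/2$ and $T=BL$, where*
$$L\ge C\,\overline M\log(BR\overline M/\varepsilon).$$
*There is a random pair of models $\mathcal H,\mathcal H'\in\mathcal M_L$ such that the following hold for every monitor with $R$ runs.*

1. *In every realization of $\mathcal H$, each run satisfies $E(\hat u_t-\bar u_t)^2\le1/(2M)$ for all $t\le T$.*
2. *Under $\mathcal H'$, all runs are lost with probability at least $1-\varepsilon$.*
3. *The laws of the record up to time $T$ under $\mathcal H$ and $\mathcal H'$ are within $\varepsilon$ in total variation.*

*In items 2 and 3 the probabilities include the draw of the model.*

The proof is in Appendix B. In particular, a monitor selects almost identically distributed numbers of particles for the accurate filter and for the lost one.

## IV. What online assessment can certify

### A. A converse with two fictitious observations

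For scalar observations, let $A_t\in\{0,1,2\}$ count how many of two independent draws from $p_t^M$ fall below $Y_t$. Put
$$\delta_t=\tfrac13-P(A_t=1).$$
This probability is averaged over both the past data and the particles.

**Theorem 3.** *Consider the BPF with any fixed $M$.*

1. *In any model with positive scalar observation densities, if $\delta_t\le0$ for all $t\le T$, then almost surely $p_t^M=p_t$ a.e. for all $t\le T$.*
2. *If $g_t(y,x)=f_{u_t(x)}(y)$ and $\delta_t\le\delta$ for all $t\le T$, where $\delta\ge0$, then $E(\hat u_t-\bar u_t)^2\le C^t\delta$ for all $t\le T$.*

Item 1 is a sequential relative of the classical fact that an unbiased Bayes estimator under squared loss must be exact [15].

Let $T^*(L)$ be the smallest multiple $T$ of $L$ with the following property. For every $M$, some one-run test of level $0.05$ raises an alarm with probability at least $0.95$ in each model of $\mathcal M_L$ in which $P(\text{lost})\ge1/2$.

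**Corollary 1.** *For all sufficiently large $L$,*
$$\exp(cL^{1/4})\le T^*(L)\le\exp(CL).$$
*The upper bound is achieved by a test that uses only the ranks $A_t$.*

Both results are proved in Appendix C.

### B. Comparing two independent runs

Comparing independent runs is a familiar diagnostic [16]. It is usually inconclusive, because all runs may share the same bias. For predictive densities on correctly specified data, a shared bias cannot build up unless the runs also disagree.

Let $p_t^M$ and $\tilde p_t^M$ come from two independent runs on the same data. Each run may adapt its number of particles from its own past, using a common rule. Define
$$\mathcal E=E\Big[1\wedge\sum_{t\le T}h^2(p_t^M,p_t)\Big],\qquad \mathcal D=E\Big[1\wedge\sum_{t\le T}h^2(p_t^M,\tilde p_t^M)\Big].$$

**Theorem 4.** *In every state space model with positive observation densities, in any dimension and for all $M$ and $T$,*
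$$\mathcal D/4\le\mathcal E\le1440\,\mathcal D.$$

The proof is in Appendix D. The constants are not optimized.

**Remark 3.** The statistic inside $\mathcal D$ involves only the two filters, and it vanishes in trivial models. Suppose instead that $M$ is fixed, $L$ is large and $P(\text{lost})\ge1/2$ in a model of $\mathcal M_L$. Since $h^2(f_u,f_v)\ge c(u-v)^2$, we have $\mathcal E\ge1/2$ within each block. The runs then disagree in each block with probability at least $1/2880$, independently across blocks. Two runs therefore solve the problem of Corollary 1 in $O(L)$ steps.

**Remark 4.** The sums in Theorem 4 cannot be replaced by time averages. Under $\mathcal H'$ in Theorem 2, the predictive means of two runs differ by at most $2/M+4\varepsilon$ in mean square at every step. Yet both runs are lost with high probability.

## V. Conclusions

The guarantee of [1] has a converse, but in the worst case it costs at least a stretched exponential of the regeneration time. This cost applies to every model-independent test of the predictions of one run with fixed $M$. A second run certifies the cumulative error, although it does not certify the time-averaged error.

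We have not determined the exponent between $1/4$ and $1$ in Corollary 1. Our lower bounds do not cover diagnostics that read the states or the genealogy, or that simulate new data sets from the model.

## Appendix A. Proof of Theorem 1

A quantity is *negligible* if it is at most $Ce^{-c\sqrt M}$. Multiplication by a fixed power of $M$ preserves this property.

We generate the observations as $Y_t=S_t+\sigma V_t$. The $V_t$ are independent standard normal variables. Given the states, the $S_t\in\{-1,1\}$ are independent with means $u_t(X_t)$.

Let $\mathbb A=\{i/M-1/2:0\le i\le M\}$. A **key** for $a=i/M-1/2$ is a draw $\omega\sim\mathrm{Beta}(i+1,M-i+1)$. If $a$ is uniform on $\mathbb A$, then $\omega$ is uniform on $[0,1]$ and $i$ given $\omega$ is $\mathrm{Bin}(M,\omega)$.

Draw a fresh $\hat a=\mathrm{Bin}(M,\omega)/M-1/2$. The pair $(a,\hat a)$ is exchangeable, and
$$E[\hat a|a]=\lambda a,\qquad\lambda=\frac M{M+2}.$$
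This is the linear eigenfunction of the beta-binomial Gibbs sampler [17].

For $\kappa\in[0,1]$, define a probability on $\mathbb A^n\times\{-1,1\}^n$ by
$$P_\kappa(\mathbf a,\mathbf s)=\prod_{t=1}^n\frac{1+\kappa a_ts_t}{2(M+1)}.$$
Let $\mathsf Q$ be the Markov kernel that independently replaces each $a_t$ by $\hat a_t$ and leaves $\mathbf s$ unchanged. Since $E[a|\hat a]=\lambda\hat a$,
$$P_\kappa\mathsf Q=P_{\lambda\kappa}.\tag{2}$$

We first build a transition that the true state makes and the particles do not. Put
$$d=\int|f_{1/2}-f_{-1/2}|,\qquad\Delta=\frac{d^2}{20\sqrt M}.$$

**Definition 3.** A state carrying independent keys $\omega_1,\dots,\omega_n$ for $a_1,\dots,a_n$ takes an *examination* as follows. At step $t$ it draws a fresh bit $b_t\sim\mathrm{Bernoulli}(\omega_t)$ and sets $u_t=b_t-1/2$. It adds
$$\zeta_t=\operatorname{sgn}(e_t)(b_t-\omega_t),\qquad\text{where }e_t=\omega_t-\tfrac12-a_t,$$
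to a score that starts at zero. On the transition following step $n$, it *passes* if its score is at least $-n\Delta/2$.

**Lemma 1.** *Let $M\ge M_0$.*

1. *A true state taking the examination fails with probability at most $e^{-n\Delta^2/8}$.*
2. *Let $(\mathbf a,\mathbf S)$ have law $P_\kappa$ with $\kappa\in\{\lambda,1\}$. Suppose all particles take the examination with common keys that, given $\mathbf a$, are independent of the data. Let the numbers of particles be chosen in $[M,\overline M]$ by a monitor. Then the probability that some particle passes is at most $\overline Me^{-n\Delta^2/8}$.*

**Proof.** For the true state, the $\zeta_t$ are independent, centered and bounded by one. Hoeffding's inequality gives item 1.

For item 2, put $w_1=f_{1/2}$, $w_0=f_{-1/2}$ and
$$\varphi(v,y)=\frac{vw_1(y)}{vw_1(y)+(1-v)w_0(y)}.$$
Let $v_t$ be the fraction of particles whose bit equals one at step $t$.

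The keys are common, so the bits do not depend on the ancestor indices. Neither do the weights or the numbers of particles. Conditionally on all these variables, the keys and the data, the ancestor indices are thus independent. Hence the ancestral bits $b_t^*$ of a given final particle are conditionally independent, with $P(b_t^*=1)=\varphi(v_t,Y_t)$.

We may equivalently draw $b_t^*$ immediately after step $t$. Let $\zeta_t^*$ be the corresponding score increment. We bound its mean given the past and omit the index $t$.

Since $1/3\le w_1/w_0\le3$, we have $|\partial_v^2\varphi|\le12$. Given $(a,\omega,Y)$, the variable $v$ has mean $\omega$ and variance at most $1/(4M)$. Replacing $\varphi(v,Y)$ by $\varphi(\omega,Y)$ therefore changes the conditional mean by at most $3/(2M)$.

Given $(a,\omega)$, the density of $Y$ is
$$f_{\kappa a}=f_{\omega-1/2}-\big(e+(1-\kappa)a\big)(w_1-w_0).$$
We have $\int\varphi(\omega,\cdot)f_{\omega-1/2}=\omega$. Moreover,
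$$\int\varphi(\omega,\cdot)(w_1-w_0)=\omega(1-\omega)\int\frac{(w_1-w_0)^2}{f_{\omega-1/2}}\in\big[d^2\omega(1-\omega),\,1\big],$$
where the lower bound follows from Cauchy–Schwarz. As $|(1-\kappa)a|\le1/M$, we obtain
$$E[\zeta^*|\text{past}]\le-d^2E\big[|e|\,\omega(1-\omega)\big]+\frac5{2M}.$$

Given $\omega$, the variable $a+1/2$ is a binomial proportion. The central limit theorem and Fatou's lemma give
$$\liminf_{M\to\infty}\sqrt M\,E\big[|e|\,\omega(1-\omega)\big]\ge\sqrt{\frac2\pi}\int_0^1\big(\omega(1-\omega)\big)^{3/2}d\omega>0.058.$$
Thus $E[\zeta^*|\text{past}]\le-\Delta$ for large $M$. The Azuma–Hoeffding inequality and a union bound over the particles finish the proof. ∎

For the rest of this appendix, $n=\lceil M^{3/2}\rceil$. An examination disturbs the forecasts through the kernel $\mathsf Q$. The next lemma finds a law for the data that cancels this disturbance. It also shows that a hidden mode of probability $q$ can supply the correction.

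For $q\in(0,1)$, define
$$\theta=q/5,\qquad1-q'=(1-q)(1-\theta/2),\qquad\mathsf Q_\theta=(1-\theta)I+\theta\mathsf Q,\tag{3}$$
and the signed measures
$$m=\frac1{1-\theta}\sum_{r\ge0}\Big(\frac{-\theta}{1-\theta}\Big)^rP_{\lambda^r},$$
$$\nu_0=(1-q')m-(1-q)(1-\theta)P_1,\qquad\nu_1=q'm-(1-q)\theta P_\lambda.\tag{4}$$

**Lemma 2.** *Let $M\ge M_0$. Then $m\mathsf Q_\theta=P_1$, and the $\mathbf a$-marginal of $\nu_0+\nu_1$ is $q$ times the uniform law. There is a set $G$ on which*
$$0\le m\le2P_1,\qquad\nu_0\ge0,\qquad\nu_1\ge0,$$
*and $(|m|+P_1+P_\lambda)(G^c)$ is negligible, uniformly in $q$.*

**Proof.** The first identity telescopes by (2). The coefficients of $m$ sum to one and every $P_\kappa$ has uniform $\mathbf a$-marginal, which gives the second assertion.

Write $z_t=a_ts_t\in[-1/2,1/2]$ and $\ell(\kappa)=\sum_t\log(1+\kappa z_t)$. Let
$$G=\{|\ell'(1)|\le M/100\}.$$
We have $-n\le\ell''\le0$ on $[0,1]$ and $1-\lambda^r\le2r/M$. For $r\ge1$ and large $M$, Taylor's formula shows that on $G$
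$$-\frac{r^2}{25}\le-\frac r{50}-\frac{2nr^2}{M^2}\le\log\frac{P_{\lambda^r}}{P_1}\le\frac r{50}.$$
In particular, $|P_{\lambda^r}/P_1-1|\le2^r/20$ on $G$. Since $\theta\le1/5$,
$$\Big|\frac m{P_1}-1\Big|\le\frac1{20(1-\theta)}\sum_{r\ge1}\Big(\frac{2\theta}{1-\theta}\Big)^r\le\frac\theta2\quad\text{on }G.$$
Using also $q'\ge q$, we find on $G$ that
$$\frac{\nu_0}{P_1}\ge(1-q)\big[(1-\theta/2)^2-(1-\theta)\big]\ge0,\qquad\frac{\nu_1}{P_1}\ge0.9q-\frac{1.1q}5\ge0.$$

It remains to bound the mass of $G^c$. Under $P_\kappa$, the variable $\ell'(1)=\sum_tz_t/(1+z_t)$ has independent terms in $[-1,1]$. Each term has mean
$$-(1-\kappa)E_{P_0}\frac{z_t^2}{1+z_t},$$
whose absolute value is at most $(1-\kappa)/2$. For $\kappa=\lambda^r$ with $r\le M^2/(200n)$, the mean of $\ell'(1)$ is therefore at most $M/200$ in absolute value. Hoeffding's inequality yields
$$P_{\lambda^r}(G^c)\le2\exp\big(-(M/200)^2/(2n)\big),$$
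which is negligible. The remaining terms of $m$ have negligible total weight, because $\theta/(1-\theta)\le1/4$. ∎

**Construction of the model.** We describe one block of a random model. Different blocks use independent parameters.

Put $J=\lceil22\sqrt M\rceil$ and $q_1=e^{-\sqrt M}$, and let $q_{j+1}=q_j'$ as in (3). Denote the objects associated with $q_j$ by $\theta_j$, $m_j$, $\nu_{j,0}$ and $\nu_{j,1}$. Each iteration multiplies the odds $q/(1-q)$ by
$$\frac{1+(1-q)/10}{1-q/10}\ge1.1,$$
so $1-q_{J+1}\le e^{-\sqrt M}$.

The block has three phases. Phase I has $n$ steps, Phase II has $J$ stages of $n$ steps each, and Phase III occupies the remainder. For large $M$ we have $(J+1)n\le23M^2$, so Phase III has at least $0.99L$ steps.

The model parameters are independent: a uniform $a_t\in\mathbb A$ for each step of Phase II, and a fair sign $\beta_t$ for each step of Phase III. Write $\mathbf a_j$ for the parameters of stage $j$.

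At the first step of the block, the state independently draws

- a **mode** $Z_1\sim\mathrm{Bernoulli}(q_1)$;
- a **tape**, consisting of independent labels $\eta_j\sim\mathrm{Bernoulli}(\theta_j)$, $j\le J$, and independent keys $\omega_t$ for all the $a_t$.

The tape stays constant within the block. The state then evolves as follows.

- **Phase I.** The state does not move, and $u_t=0$.
- **Stage $j$, mode $0$, $\eta_j=0$.** We set $u_t=a_t$, and the next mode is $Z_{j+1}=0$.
- **Stage $j$, mode $0$, $\eta_j=1$.** The state takes the examination. We set $Z_{j+1}=1$ if it passes and $Z_{j+1}=0$ otherwise.
- **Stage $j$, mode $1$.** The state draws and stores $(\mathbf s,z)\in\{-1,1\}^n\times\{0,1\}$ with probability proportional to the positive part $\nu_{j,z}^+(\mathbf a_j,\mathbf s)$. During the stage $u_t$ runs through $\mathbf s$, and $Z_{j+1}=z$.
- **Phase III.** We set $u_t=\beta_tZ_{J+1}$.

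For each value of the parameters, this is a model in $\mathcal M_L$ with a finite-dimensional state.

**Proof of Theorem 1.** In Steps 1–4 we consider one block and average over its parameters.

*Step 1: the data.* Let $\mathbf S_j$ be the signs in stage $j$. The triple $(\mathbf a_j,\mathbf S_j,Z_{j+1})$ depends on the earlier stages only through $Z_j$. Suppose that $Z_j\sim\mathrm{Bernoulli}(q_j)$. The three cases then contribute the following to the law of the triple.

- Mode $0$ without an examination contributes $(1-q_j)(1-\theta_j)P_1$ on $\{Z_{j+1}=0\}$.
- Mode $0$ with an examination contributes $(1-q_j)\theta_jP_\lambda$. By Lemma 1, all but a negligible part lies on $\{Z_{j+1}=1\}$.
- Mode $1$ contributes $\nu_{j,z}$ on $\{Z_{j+1}=z\}$, up to a negligible error. Indeed, the $\mathbf a$-marginal is correct by Lemma 2, and normalizing the positive part for each $\mathbf a$ costs twice the negative mass in $\ell^1$ norm.

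By (4), the sum is $m_j\otimes\mathrm{Bernoulli}(q_{j+1})$ up to a negligible error. We may replace $m_j$ by its normalized positive part $\tilde m_j$, again at negligible cost. By induction on $j$, the law of $\big((\mathbf a_j,\mathbf S_j)_{j\le J},Z_{J+1}\big)$ is within negligible total variation distance of
$$\tilde m_1\otimes\cdots\otimes\tilde m_J\otimes\mathrm{Bernoulli}(q_{J+1}).\tag{5}$$

*Step 2: the particles.* The probability that some initial particle has mode $1$ is at most $Mq_1$.

In Phase I all weights are equal, so the genealogy is independent of the tapes and the data. Two lineages merge with probability $1/M$ at each resampling. Hence all particles entering Phase II have a single ancestor, except with probability at most $Me^{-n/M}$.

Define the *reduced filter* by two changes. On entering Phase II, every particle receives mode $0$ and the tape of the first particle. Afterwards, every examination is declared failed. Given the parameters, the common tape has its prior law and is independent of the true states and the data.

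Outside the two negligible events above, the BPF coincides with the reduced filter until some score reaches the passing threshold. In the reduced filter, the conditional probability of this event in stage $j$, given $(\mathbf a_j,\mathbf S_j)$, is a fixed function of that pair. Its mean under $P_1$ is negligible by Lemma 1. By (5) and Lemma 2, the actual law of the pair is at most $2P_1$ up to a negligible error. Summing over $j$, we conclude that the two filters coincide throughout the block except with negligible probability.

*Step 3: what the test sees.* Consider the vector $\hat{\mathbf u}_j$ of predictive means of the reduced filter in stage $j$. It equals $\mathbf a_j$ with probability $1-\theta_j$. Otherwise, its coordinates are $\mathrm{Bin}(M,\omega_t)/M-1/2$. Given the parameters, these vectors are independent of each other and of the data.

Thus $(\hat{\mathbf u}_j,\mathbf S_j)$ is obtained from $(\mathbf a_j,\mathbf S_j)$ through the kernel $\mathsf Q_{\theta_j}$, independently over $j$. By (5) and Lemma 2, the law of $(\hat{\mathbf u}_j,\mathbf S_j)_{j\le J}$ is within negligible distance of $P_1^{\otimes J}$.

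In Phases I and III the reduced filter has $\hat u_t=0$. There the $S_t$ are independent fair signs, independent of Phase II. In Phase III this holds in either mode, because we average over the $\beta_t$. Finally, $Y_t=S_t+\sigma V_t$, with noise independent of all these variables.

Now take the random trivial model with $u_t=a_t$ in Phase II and $u_t=0$ elsewhere. It produces exactly the law $P_1^{\otimes J}$ in Phase II, and the same laws as above in the other phases. The laws of the sequence $(Y_t,p_t^M)$ over one block in the two random models are therefore within negligible total variation distance.

*Step 4: the error.* For fixed parameters, in Phase III we have
$$\bar u_t=\beta_t(1-\Pi_t),\qquad\Pi_t=P(Z_{J+1}=0\mid Y_{1:t-1}).$$
The process $\Pi_t$ is a nonnegative martingale. By Doob's inequality, it exceeds $0.01$ at some time with probability at most $100\,P(Z_{J+1}=0)$. The average of this bound over the parameters is negligible by (5). Together with Step 2, this shows that $|\hat u_t-\bar u_t|\ge0.99$ throughout Phase III, except with negligible probability.

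*Step 5: choosing one model.* Over $B$ blocks the errors in Steps 3 and 4 add. If the constant $c$ in the theorem is small enough, each total is at most $\epsilon=e^{-2c\sqrt M}/9$.

The average alarm probability over our random model is then at most $\alpha+\epsilon$. By Markov's inequality, the models with $P(\text{lost})\ge1-\sqrt\epsilon$ have probability at least $1-\sqrt\epsilon$. One of them has alarm probability at most
$$\frac{\alpha+\epsilon}{1-\sqrt\epsilon}\le\alpha+3\sqrt\epsilon=\alpha+e^{-c\sqrt M}.\qquad∎$$

## Appendix B. Proof of Theorem 2

Let $\ell=\log(102BR\overline M/\varepsilon)$. We use the construction of Appendix A with these changes.

- Phase I has $\lceil\overline M\ell\rceil$ steps.
- Phase II has a single stage of $n=\lceil8\ell/\Delta^2\rceil$ steps.
- Every state starts in mode $0$ and takes the examination.

This defines $\mathcal H'$. The model $\mathcal H$ is the same, except that all $\beta_t=0$. Since $n\le CM\ell$, Phase III fills at least 99% of each block if the constant in the theorem is large enough.

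*Item 1.* Under $\mathcal H$ there is no error outside the examination. During it, $\bar u_t=E[\omega_t|a_t]-1/2$.

Let $\bar\omega_t$ be the average of the keys for step $t$ carried by the particles. Given these keys and the number of particles, $\hat u_t+1/2$ has mean $\bar\omega_t$ and variance at most $1/(4M)$.

The initial particles' keys for step $t$ have not been used before that step. They are therefore independent of the genealogy and the numbers of particles so far. Thus $\bar\omega_t$ is a convex combination, with independent coefficients, of beta variables whose variance is at most $1/(4M)$. Adding the two variances proves item 1.

*Item 3.* After averaging over the $\beta_t$, the parameters $a_t$, the true states and the data have the same joint law in both models. We can therefore couple the two monitored systems so that they agree until some particle passes an examination.

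Consider one run in one block under $\mathcal H$. In Phase I the numbers of particles are independent of the genealogy, and two lineages merge with probability at least $1/\overline M$ per step. The particles thus fail to share one tape with probability at most $\overline Me^{-\ell}$.

As in Step 2 above, give all particles the tape of the first one. By Lemma 1 with $\kappa=\lambda$, some particle then passes with probability at most $\overline Me^{-\ell}$. Hence the coupling fails with probability at most $2BR\overline Me^{-\ell}\le\varepsilon$.

*Item 2.* In each block the true state fails the examination with probability at most $e^{-\ell}$. The argument of Step 4 shows that all runs are lost, except with probability at most $(2BR\overline M+100B)e^{-\ell}\le\varepsilon$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

Let $F_t$ and $F_t^M$ be the distribution functions of $p_t$ and $p_t^M$, and let $D_t=F_t^M-F_t$. Define
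$$w_t=\int D_t^2\,dF_t,\qquad k_t=\int D_t(1-2F_t)\,dF_t.$$
Then $|k_t|\le1/2$ and $k_t^2\le w_t/3$. Expanding $P(A_t=1)=2E\int F_t^M(1-F_t^M)\,dF_t$ gives
$$\delta_t/2=Ew_t-Ek_t.\tag{6}$$

Put
$$W_t=\prod_{s\le t}\frac{p_s^M(Y_s)}{p_s(Y_s)},\qquad H_t=E\big(1-\sqrt{W_t}\big)^2,$$
so that $H_0=0$. Equation (1) at times $t-1$ and $t$ implies $E[W_{t-1}D_t(y)\mid Y_{1:t-1}]=0$. Hence $E[W_{t-1}k_t]=0$.

Using $1-W=2(1-\sqrt W)-(1-\sqrt W)^2$, we obtain
$$Ek_t=E[(1-W_{t-1})k_t]\le2\sqrt{H_{t-1}Ew_t/3}+\tfrac12H_{t-1}\le\tfrac12Ew_t+\tfrac76H_{t-1}.$$
Together with (6), this yields
$$Ew_t\le\delta_t+\tfrac73H_{t-1}.\tag{7}$$

**Proof of Theorem 3.** If $H_{t-1}=0$ and $\delta_t\le0$, then $w_t=0$ almost surely by (7). Since $D_t$ is continuous and $p_t>0$, we get $D_t\equiv0$ and hence $H_t=0$. Item 1 follows by induction.

For item 2, note that $f_u-f_v=(u-v)(f_1-f_{-1})/2$ and $1/f_v\le1/f_1+1/f_{-1}$. The integrals $\int(f_1-f_{-1})^2/f_{\pm1}$ are finite, so
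$$h^2(p_t^M,p_t)\le C(\hat u_t-\bar u_t)^2.$$
The squared difference of the distribution functions of $f_1$ and $f_{-1}$ has positive integral against both of these densities. Therefore $(\hat u_t-\bar u_t)^2\le Cw_t$.

Next, $H_t=2-2E\sqrt{W_t}$ and $\sqrt W\le5/4+(1-\sqrt W)^2$. Hence
$$H_t-H_{t-1}=2E\big[\sqrt{W_{t-1}}\,h^2(p_t^M,p_t)\big]\le\tfrac52Eh^2(p_t^M,p_t)+2H_{t-1}.$$
With $\epsilon_t=E(\hat u_t-\bar u_t)^2$, we have shown that
$$\epsilon_t\le C(\delta_t+3H_{t-1}),\qquad H_t\le3H_{t-1}+C\epsilon_t.\tag{8}$$
Induction gives $\epsilon_t\le C_1^t\delta$ for some $C_1=C_1(\sigma)\ge1$. ∎

**Proof of Corollary 1.** The lower bound is Theorem 1 with $M=\lfloor\sqrt{L/2300}\rfloor$.

For the upper bound, restart $W_t$ in every block. The inequalities (8) are linear, so they also hold for the averages over the $B$ blocks at each position $1,\dots,L$.

If $P(\text{lost})\ge1/2$, the average of $\epsilon_t$ over $t\le T$ exceeds $1/3$. At some position, the block average of $\delta_t$ must then exceed $\delta=C_1^{-L}/3$.

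Raise an alarm if, at some position, the frequency of $\{A_t=1\}$ over the blocks is below $1/3-\delta/2$. The blocks are independent, and $\delta_t=0$ in trivial models. By Hoeffding's inequality, both error probabilities are at most $Le^{-B\delta^2/2}$. This is below $0.05$ for some $B$ with $BL\le e^{CL}$. ∎

## Appendix D. Proof of Theorem 4

For probability densities $p,q$ and a function $0\le\psi\le\eta$, the inequality $q\le2p+2(\sqrt p-\sqrt q)^2$ gives
$$E_q\psi\le2E_p\psi+4\eta\,h^2(p,q).\tag{9}$$

The next lemma is a version of known bounds involving the Hellinger process [18], [19]. We include a proof for completeness.

**Lemma 3.** *Let $p,q$ be laws of $Y_{1:T}$ with positive conditional densities $p_t,q_t$, and let $\tau\le T$ be a stopping time. Let $H$ be the squared Hellinger distance between the laws stopped at $\tau$, and let $\Gamma_t=\sum_{s\le t}h^2(p_s,q_s)$. Then*
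$$\tfrac1{13}E_p[1\wedge\Gamma_\tau]\le H\le24\,E_p[1\wedge\Gamma_\tau].$$

**Proof.** Let $G_t=\prod_{s\le t}\sqrt{q_s(Y_s)/p_s(Y_s)}$ and $h_t^2=h^2(p_t,q_t)$. Under $p$, the conditional mean of $G_t$ given the past is $G_{t-1}(1-h_t^2)$. Moreover, $E_pG_\tau=1-H$ and $E_pG_\tau^2=1$.

*Upper bound.* Let $\rho$ be the minimum of $\tau$ and the first $t\ge0$ at which $G_t>6$ or $\Gamma_{t+1}>1$. Then
$$1-E_pG_\rho=E_p\sum_{t\le\rho}G_{t-1}h_t^2\le6E_p[1\wedge\Gamma_\tau].$$
For $x>6$ we have $x\le\frac6{25}(x-1)^2$. Also, $E_p(G_\rho-1)^2=2(1-E_pG_\rho)\le2H$. Thus
$$E_p[G_\rho-G_\tau]\le E_p[G_\rho;\rho<\tau]\le6\,p(\Gamma_\tau>1)+\tfrac{12}{25}H.$$
Adding the two displays and rearranging gives the upper bound.

*Lower bound.* Let $\Lambda=\prod_{t\le\tau}(1-h_t^2)$. Then $r=(G_\tau/\Lambda)\,p$ is a probability law, and $E_r[1-\Lambda]=H$. By Hölder's inequality and $E_pG_\tau^2=1$,
$$1-h^2(p,r)\ge E_p\sqrt{G_\tau}\ge(E_pG_\tau)^{3/2}\ge1-\tfrac32H.$$
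Now (9) gives $E_p[1-\Lambda]\le8H$. Finally, $1-\Lambda\ge(1-e^{-1})(1\wedge\Gamma_\tau)$. ∎

**Proof of Theorem 4.** The triangle inequality for $h$ gives $\mathcal D\le4\mathcal E$.

For the other direction, let $\gamma$ and $\gamma'$ be the independent random seeds of the two runs. For fixed $\gamma$, the predictive densities $p_t^\gamma$ are functions of the past observations, and they define a law $p^\gamma$ of $Y_{1:T}$. By (1), $E_\gamma p^\gamma=p$, the true law.

Fix $\gamma'$, put $q=p^{\gamma'}$, and define
$$U_t=E_\gamma\Big[1\wedge\sum_{s\le t}h^2(p_s^\gamma,q_s)\Big],\qquad U_0=0.$$
This process is nondecreasing, and $U_t$ depends only on $y_{1:t-1}$. Hence
$$\tau=\max\{t\le T:U_t\le1/192\}$$
is a stopping time that does not depend on $\gamma$.

Let $H$ be the squared Hellinger distance between $p$ and $q$ stopped at $\tau$. We apply, in order, the convexity of $h^2$, Lemma 3 with $q$ as the base law, and (9):
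$$H\le E_\gamma h^2(p^\gamma|_\tau,q|_\tau)\le24E_qU_\tau\le48E_pU_\tau+\tfrac12H.$$
Therefore $H\le96E_pU_T$. Markov's inequality also gives $p(\tau<T)\le192E_pU_T$. The lower bound in Lemma 3 now yields
$$E_p\Big[1\wedge\sum_{t\le T}h^2(p_t,q_t)\Big]\le13H+p(\tau<T)\le1440\,E_pU_T.$$
Averaging over $\gamma'$ gives $\mathcal E\le1440\,\mathcal D$. ∎

## References

[1] V. Elvira, J. Míguez and P. M. Djurić, "Adapting the number of particles in sequential Monte Carlo methods through an online scheme for convergence assessment," *IEEE Trans. Signal Process.*, vol. 65, 2017. arXiv:1509.04879.

[2] V. Elvira, J. Míguez and P. M. Djurić, "On the performance of particle filters with adaptive number of particles," *Stat. Comput.*, vol. 31, 2021. arXiv:1911.01383.

[3] N. Gordon, D. Salmond and A. F. M. Smith, "Novel approach to nonlinear/non-Gaussian Bayesian state estimation," *IEE Proc. F*, vol. 140, 1993.

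[4] P. Del Moral, *Feynman–Kac Formulae*. Springer, 2004.

[5] J. Karjalainen, A. Lee, S. S. Singh and M. Vihola, "On the forgetting of particle filters," arXiv:2309.08517.

[6] M. Gerber, "Safety of particle filters: Some results on the time evolution of particle filter estimates," arXiv:2503.21334.

[7] P. Del Moral and M. Gerber, "A perturbation theory for Feynman–Kac models and their particle interpretations," arXiv:2610.21587.

[8] A. Lee and N. Whiteley, "Variance estimation in the particle filter," *Biometrika*, vol. 105, 2018.

[9] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, 2018.

[10] T. M. Hamill, "Interpretation of rank histograms for verifying ensemble forecasts," *Mon. Weather Rev.*, vol. 129, 2001.

[11] T. Gneiting, F. Balabdaoui and A. E. Raftery, "Probabilistic forecasts, calibration and sharpness," *J. R. Stat. Soc. B*, vol. 69, 2007.

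[12] A. Sandroni, "The reproducible properties of correct forecasts," *Int. J. Game Theory*, vol. 32, 2003.

[13] W. Olszewski and A. Sandroni, "Manipulability of future-independent tests," *Econometrica*, vol. 76, 2008.

[14] E. Shmaya, "Many inspections are manipulable," *Theor. Econ.*, vol. 3, 2008.

[15] D. Blackwell and M. A. Girshick, *Theory of Games and Statistical Decisions*. Wiley, 1954.

[16] A. Gelman and D. B. Rubin, "Inference from iterative simulation using multiple sequences," *Statist. Sci.*, vol. 7, 1992.

[17] P. Diaconis, K. Khare and L. Saloff-Coste, "Gibbs sampling, exponential families and orthogonal polynomials," *Statist. Sci.*, vol. 23, 2008.

[18] Yu. M. Kabanov, R. Sh. Liptser and A. N. Shiryaev, "On the variation distance for probability measures defined on a filtered space," *Probab. Theory Relat. Fields*, vol. 71, 1986.

[19] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," in *Proc. APPROX–RANDOM*, 2009.
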